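\documentclass[11pt,onecolumn,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{sectsty}
\allsectionsfont{\normalfont\sffamily\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}

\title{\sffamily\bfseries A jury theorem for self-interested agents:\\ the minimax incentive for prediction problems with a margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condorcet's jury theorem requires independent voters, but real voters choose among correlated sources of information according to what pays. We determine the reward scheme with the best worst-case performance for a majority vote among any odd number of such agents. We assume only that some unknown weighting of the sources puts at least a known share $p>1/2$ on the right answer to every question. Under an explicit scheme, every equilibrium is then at least as accurate as a jury of the same size whose members are independently right with probability $p$. A central planner can guarantee no more, and for rational $p$ every other scheme, apart from positive multiples of this one, guarantees less. These results extend exactly to outcomes with noise below a known bound. In large groups without noise the optimal scheme pays mainly accurate minorities, yet binary, market and plain minority rewards all have worst-case errors that do not vanish with group size. If $p$ is unknown and close to $1/2$, the best fixed scheme for noise-free problems loses exactly a factor of four in the error exponent.
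\end{abstract}

The oldest argument for collective intelligence is that independent errors cancel. If each of $N$ voters is independently right with probability $p>1/2$, the error of their majority falls exponentially with $N$ \cite{condorcet}. The weak point of this argument is independence, since voters who consult the same sources make the same mistakes. Jury theorems for correlated voters typically recover the conclusion by assuming that the dependence is limited \cite{ladha,pivato}. However, the dependence between voters results from their own decisions about where to look, and those decisions respond to rewards.

Hong, Page and Riolo \cite{hong} modelled this choice of information and compared fixed prizes with market-like payments. Mann and Helbing \cite{mh} found that both lead to herding, and proposed paying only those who are right when the majority is wrong. They supported this proposal by simulation and local stability analysis in an infinite population. Subsequent work has rewarded agents for moving the collective prediction towards the truth \cite{wang25}, or for being pivotal in layered votes \cite{wang26}. Mann \cite{mann} obtained Condorcet's accuracy in sequential voting, when agents already hold independent private signals. These studies leave a basic design question open. Among all reward schemes, which is best for a finite group whose sources may be correlated in any way, and how much accuracy can it guarantee?

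Here we answer this question exactly, in the worst case over problems with a given margin and noise level. The guarantee is Condorcet's own binomial formula, and it holds at every equilibrium. The same formula appears in machine learning as the error of Freund's boost-by-majority algorithm \cite{freund}, in which a central learner appoints voters one at a time, using a different criterion at each step. Our result shows that a single anonymous payment rule attains it without appointing anyone, and that this rule is essentially unique.

\section*{Results}

We use a finite version of the model in \cite{hong,mh}. There are $n$ factors $x_1,\ldots,x_n\in\{-1,1\}$, with an \emph{arbitrary} joint distribution. Coefficients $\beta_i\ge0$ with $\sum_i\beta_i=1$ determine
\begin{equation}
\psi=\sum_{i=1}^n\beta_ix_i,\qquad Y^*=\mathrm{sign}(\psi).
\end{equation}
The outcome $Y\in\{-1,1\}$ is a possibly noisy version of $Y^*$. For a margin $0<\gamma<1$ and a noise level $0\le\eta<1/2$, let $\cP(\gamma,\eta)$ be the class of all problems, with any $n$, for which almost surely
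\begin{equation}\label{eq:class}
|\psi|\ge\gamma\qquad\text{and}\qquad P(Y\ne Y^*\mid x)\le\eta .
\end{equation}
We write $p=(1+\gamma)/2$. The margin condition says that the factors agreeing with $Y^*$ always carry weight at least $p$. The designer of the rewards knows $\gamma$ and $\eta$, but does not know $\beta$ or the distribution of the factors.

A group has $N=2m+1\ge3$ agents. Agent $a$ selects a factor $s_a$ and votes $x_{s_a}$. The collective error, $\err$, is the probability that the majority vote differs from $Y$. A \emph{reward scheme} is any function $f:\{1,\ldots,N\}\to\mathbb{R}$: when $k$ agents are right, each of them receives $f(k)$ and the others receive nothing. This covers every anonymous payment based on who was right, because an agent's incentives depend only on the difference between their payments for being right and wrong, given the number of others who are right.

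An \emph{equilibrium} is a possibly random allocation $s=(s_1,\ldots,s_N)$, independent of $(x,Y)$, at which no agent can increase their expected reward by committing in advance to some fixed factor. This is the notion of coarse correlated equilibrium, and it includes all Nash equilibria. Our guarantees hold for all equilibria, while our impossibility results use only \emph{pure} (non-random) ones.

Let $B$ be binomial with parameters $N$ and $p$, and put
\begin{equation}
\eps=P(B\le m),\qquad \eps_\eta=\eta+(1-2\eta)\eps .
\end{equation}
Thus $\eps$ is the error of Condorcet's jury, and $\eps_\eta$ is its error if the outcome is reversed independently with probability $\eta$. Define
\begin{equation}\label{eq:fstar}
f_0(k)=\frac{1}{(1-p)\,k\,P(B=k)}\times
\begin{cases}
(1-\eps)\,P(B<k), & k\le m+1,\\
\eps\,P(B\ge k), & k\ge m+1,
\end{cases}
\end{equation}
where the two cases agree at $k=m+1$. We call the scheme
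\begin{equation}\label{eq:feta}
f_\eta(k)=(1-\eta)f_0(k)+\eta f_0(N+1-k)
\end{equation}
\emph{jury rewards}. For example, with $N=3$, $p=2/3$ and no noise, the payments for $k=1,2,3$ are in the ratio $20:35:14$.

\begin{theorem}\label{thm:main}
Let $N\ge3$ be odd, $0<\gamma<1$ and $0\le\eta<1/2$.
\begin{enumerate}
\item[(a)] Under jury rewards, every equilibrium of every problem in $\cP(\gamma,\eta)$ has $\err\le\eps_\eta$. If the margin condition is dropped, every equilibrium has $\err\le\eps_\eta+P(|\psi|<\gamma)$.
\item[(b)] For every $\delta>0$ there is a problem in $\cP(\gamma,\eta)$ on which every allocation, in equilibrium or not, has $\err>\eps_\eta-\delta$.
\item[(c)] If $\gamma$ is rational and $f$ is not a positive multiple of $f_\eta$, then some problem in $\cP(\gamma,\eta)$ has a pure equilibrium under $f$ with $\err>\eps_\eta$.
\end{enumerate}
\end{theorem}

No relation between the numbers of agents and factors is needed. Part (a) also survives strategic voting: a strategy such as voting against a factor, or combining several factors, can be added to the problem as a further factor with coefficient zero.

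The function $f_0$ is positive. It increases up to $k=m+1$, where every correct voter is pivotal, and then decreases. If $p$ is fixed, $N\to\infty$ and $k/N\to z$, then
\begin{equation}\label{eq:limit}
Nf_0(k)\longrightarrow
\begin{cases}
1/(p-z), & z<1/2,\\
0, & z>1/2.
\end{cases}
\end{equation}
The principle of rewarding accurate minorities \cite{mh} therefore emerges from optimisation over all schemes. However, the details of the payment matter greatly in a finite group.

\begin{proposition}\label{prop:old}
For odd $N\ge3$ and rational $\gamma$, the supremum of the error over all equilibria of all problems in $\cP(\gamma,0)$ is as follows. It is the same if only pure equilibria are allowed.
\begin{center}\normalfont
\begin{tabular}{llll}
\hline
Scheme & $f(k)$ & Worst-case error & $N=101$, $p=0.6$\\
\hline
Binary rewards & $1$ & $2(1-p)N/(N+1)$ & $0.79$\\
Market rewards & $1/k$ & $(1-p)/p$ & $0.67$\\
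Minority rewards & $\mathbf{1}\{k\le m\}$ & $1$ & $1$\\
Jury rewards & $f_0(k)$ & $\eps\le e^{-N\gamma^2/2}$ & $0.02$\\
\hline
\end{tabular}
\end{center}
\end{proposition}

Under minority rewards a group can remain one vote short of the truth on every question, because the agent who supplied that vote would not be paid. This does not contradict \cite{mh}, where no individual in the infinite population can alter the vote.

Agents need not calculate an equilibrium to benefit from jury rewards. Trial and error is sufficient, and so is imitation. For the latter, consider an infinite population in which a proportion $\rho_i$ attend to factor $i$, and from which groups of $N$ are drawn independently. If $R_i(\rho)$ is the expected reward for attending to factor $i$, imitation is described by the replicator equation
\begin{equation}\label{eq:rep}
\dot\rho_i=\rho_i\Big(R_i-\sum_j\rho_jR_j\Big).
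\end{equation}

\begin{theorem}\label{thm:dyn}
Apply jury rewards to a problem in $\cP(\gamma,\eta)$.
\begin{enumerate}
\item[(a)] In a fixed group, every sequence of strictly profitable changes by single agents is finite. When none remains possible, $\err\le\eps_\eta$.
\item[(b)] Every solution of equation \ref{eq:rep} with all $\rho_i(0)>0$ converges, and a group drawn from the limiting population has $\err\le\eps_\eta$. Moreover, for every $T>0$,
\[
\frac1T\int_0^T\err(\rho(t))\,dt\le\eps_\eta+\frac NT\sum_i\beta_i\log\frac{\beta_i}{\rho_i(0)} .
\]
\end{enumerate}
\end{theorem}

Jury rewards are tuned to the margin. Without noise their worst-case error has exponential rate $-\frac12\log(1-\gamma^2)$ in $N$, which is asymptotic to $\gamma^2/2$ for small margins. A designer who does not know $\gamma$ can instead use
\begin{equation}\label{eq:free}
f^\circ(k)=1\quad(k\le m+1),\qquad f^\circ(k)=\binom{N-1}{k-1}\Big/\binom{N-1}{m}\quad(k\ge m+1).
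\end{equation}

\begin{theorem}\label{thm:four}
Consider problems without noise.
\begin{enumerate}
\item[(a)] Under $f^\circ$, for every $\gamma$, every equilibrium of every problem in $\cP(\gamma,0)$ has
\[
\err\le\frac{4}{N\gamma^2}\,e^{-N\gamma^2/8}.
\]
\item[(b)] For every $\theta>1/8$ and $0<\bar\gamma<1$ there is a finite set $\Gamma\subset(0,\bar\gamma)$ with the following property. For all sufficiently large odd $N$ and every reward scheme $f$, there are $\gamma\in\Gamma$ and a problem in $\cP(\gamma,0)$ that has a pure equilibrium with $\err>e^{-\theta N\gamma^2}$.
\end{enumerate}
\end{theorem}

For small margins and small target errors, committing to one scheme for all margins therefore costs a group four times as large.

Finally, the guarantee extends to unequal agents and other voting rules. Let each agent have any finite set of strategies, each producing a random vote that is unaffected by the choices of others. Let $c_a\in\{0,1\}$ indicate whether agent $a$ is right. Suppose the group is right with probability $H(c)$, where $H:\{0,1\}^N\to[0,1]$ is non-decreasing in each coordinate; weighted and layered majorities are examples. Extend $H$ multilinearly to $[0,1]^N$. For $\mathbf p=(p_1,\ldots,p_N)$, the value $H(\mathbf p)$ is then the accuracy of independent voters with these competences.

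\begin{theorem}\label{thm:general}
Suppose each agent $a$ has a mixed strategy that, whichever strategies the others use, is right with conditional probability at least $p_a$ given which of the others are right. Pay agent $a$, when right,
\begin{equation}\label{eq:owen}
r_a=\int_0^1\partial_aH\big(\mathbf p+t(c-\mathbf p)\big)\,dt .
\end{equation}
Then every equilibrium has collective accuracy at least $H(\mathbf p)$.
\end{theorem}

For simple majority with all $p_a=p$, equation \ref{eq:owen} gives exactly $f_0$. This explains the scheme. Imagine that each of an agent's colleagues is replaced by an independent juror with probability $1-t$, where $t$ is uniformly random. A correct agent is paid the probability of being pivotal in this imaginary group.

\section*{Discussion}

On problems with a margin, incentives can take the place of independence in the jury theorem. An allocation with Condorcet's accuracy always exists, since someone who knew $\beta$ could sample the agents' factors from it. Theorem \ref{thm:main} shows that a designer who does not know $\beta$ can make every worse allocation unstable. Whenever the error is too high, at least one agent can earn more by attending to something else.

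The optimal scheme refines the advice to reward accurate dissent. Accurate minorities should be paid more when they nearly won than when they were isolated. Narrow accurate majorities must be paid too, so that agents have a reason to complete a correction and to sustain it. When outcomes are noisy, equation \ref{eq:feta} requires a reward even for large accurate majorities. This offsets the windfalls that noise gives to poorly informed dissenters.

The proofs draw on several established ideas. Equation \ref{eq:fstar} is the classical solution of the binomial Stein equation \cite{stein,ehm}, here interpreted as a payment; Stein equations have recently also been used to design online learning algorithms \cite{zhang}. Equation \ref{eq:owen} is based on Owen's formula for the Shapley value \cite{owen}. Summing unilateral deviations to bound all equilibria is the smoothness method \cite{roughgarden}, and optimal utilities have been designed for covering and resource allocation games, including by linear programming duality \cite{gairing,paccagnan}. Equation \ref{eq:feta} has the form of the standard correction for label noise \cite{natarajan}. Our noise condition is known as Massart noise, under which centralised learning to error close to $\eta$ is possible \cite{dgt}.

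The results have limits. Optimality is in the worst case, so another scheme may do better on a particular problem. The guarantee involves the upper bound $\eta$ on the noise, which may exceed its average. We have also assumed that votes are simultaneous, that attention is free and that the outcome is eventually observed. Finding the best incentive when sources have different costs is a natural next problem.

\section*{Methods and Materials}

\subsection*{Terminology}
For a function $g$ on $\{1,\ldots,N\}$ we set $g(0)=g(N+1)=0$ and $\bar g(k)=g(N+1-k)$. For $0\le k\le N$ and $q\in[0,1]$ we define
\begin{align}
h(k)&=\mathbf 1\{k\le m\},\\
A_qg(k)&=q(N-k)\,g(k+1)-(1-q)k\,g(k),\\
Dg(k)&=k(N-k)\big(g(k+1)-g(k)\big).
\end{align}
If $g\ge0$, then $A_qg(k)$ is non-decreasing in $q$, with slope at most $N\max g$. We write $\pi_0(k)=P(B=k)$, $t_+=\max(t,0)$, and $\mu(\phi)=\sum_k\mu(k)\phi(k)$ for a distribution $\mu$ on $\{0,\ldots,N\}$.

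\subsection*{Properties of jury rewards}

\begin{lemma}\label{lem:stein}
The function $f_0$ is the unique solution of $A_pg=h-\eps$. It satisfies $0<f_0\le2/(N\gamma)$, increases up to $m+1$, decreases afterwards, and obeys equation \ref{eq:limit}.
\end{lemma}

\begin{proof}
Put $S(k)=(1-p)k\pi_0(k)g(k)$, with $S(0)=S(N+1)=0$. Since $p(N-k)\pi_0(k)=(1-p)(k+1)\pi_0(k+1)$, we have
\begin{equation}\label{eq:tele}
\pi_0(k)A_pg(k)=S(k+1)-S(k).
\end{equation}
As $\pi_0(h)=\eps$, the equation $A_pg=h-\eps$ holds if and only if $S(k)=\sum_{l<k}\pi_0(l)(h(l)-\eps)$ for $1\le k\le N$. This is equation \ref{eq:fstar}.

Let $W_k(t)=(t/p)^{k-1}\big((1-t)/(1-p)\big)^{N-k}$. The identity $P(B\ge k)=k\binom Nk\int_0^pt^{k-1}(1-t)^{N-k}dt$ gives
\[
p(1-p)f_0(k)=
\begin{cases}
(1-\eps)\int_p^1W_k(t)\,dt,&k\le m+1,\\[2pt]
\eps\int_0^pW_k(t)\,dt,&k\ge m+1 .
\end{cases}
\]
Now $W_k(t)$ increases with $k$ for $t>p$ and decreases with $k$ for $t<p$, which proves the monotonicity. Consequently $1\ge A_pf_0(m)\ge(Np-m)f_0(m+1)$. Since $Np-m\ge N\gamma/2$, the upper bound follows.

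For the limit, the ratio $\pi_0(l-1)/\pi_0(l)=l(1-p)/((N-l+1)p)$ increases with $l$, and tends to $\zeta=z(1-p)/((1-z)p)<1$ when $l/N\to z<p$. For $z<1/2$, dominated convergence and $\eps\to0$ give
\[
Nf_0(k)=\frac{N(1-\eps)}{p(N-k+1)}\,\frac{P(B\le k-1)}{\pi_0(k-1)}\longrightarrow\frac1{p(1-z)(1-\zeta)}=\frac1{p-z}.
\]
For $1/2<z<p$, the quantity $\eps/\pi_0(k)\le N\pi_0(m)/\pi_0(k)$ is exponentially small, so $Nf_0(k)\to0$. Larger $z$ are covered by monotonicity.
\end{proof}

\subsection*{Expected gains from changing factor}
Fix a scheme $f$ and an allocation $s$. Define
\[
\chi_i=\mathbf 1\{x_i=Y^*\},\quad K=\sum_a\chi_{s_a},\quad K_a=K-\chi_{s_a},\quad \eta_x=P(Y\ne Y^*\mid x).
\]
Condition on $x$, and suppose agent $a$ attends to factor $i$ while the others stay in place. The agent's expected reward is $(1-\eta_x)f(K_a+1)$ if $\chi_i=1$, and $\eta_xf(N-K_a)$ if $\chi_i=0$. It can therefore be written as
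\begin{equation}\label{eq:payoff}
\eta_xf(N-K_a)+\chi_i\,g_x(K_a+1),\qquad g_x=(1-\eta_x)f-\eta_x\bar f .
\end{equation}
The first term does not depend on $i$.

If the agent draws a new factor from the distribution $\beta$, it agrees with $Y^*$ with probability $q=\sum_i\beta_i\chi_i=(1+|\psi|)/2$. The conditional gain is $(q-\chi_{s_a})g_x(K_a+1)$. Let $G(s)$ be the sum over agents of the expected gains from these $N$ separate deviations. Since $K$ agents have $\chi_{s_a}=1$ and $N-K$ have $\chi_{s_a}=0$,
\begin{equation}\label{eq:G}
G(s)=\E\big[A_qg_x(K)\big].
\end{equation}
At any equilibrium, the average of $G(s)$ over the random allocation is at most zero.

\subsection*{Bounding the collective error}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Substituting $f=f_\eta$ in equation \ref{eq:payoff} gives
\[
g_x=(1-\eta-\eta_x)f_0+(\eta-\eta_x)\bar f_0 .
\]
Both coefficients are non-negative and their sum is at most one, so $0\le g_x\le2/(N\gamma)$. Using $1-p<p$ and $h(N-k)=1-h(k)$,
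\[
A_p\bar f_0(k)=-A_{1-p}f_0(N-k)\ge-A_pf_0(N-k)=h(k)-1+\eps .
\]
Together with Lemma \ref{lem:stein}, this yields
\begin{align*}
A_pg_x(K)&\ge(1-\eta-\eta_x)\big(h(K)-\eps\big)+(\eta-\eta_x)\big(h(K)-1+\eps\big)\\
&=\eta_x+(1-2\eta_x)h(K)-\eps_\eta .
\end{align*}
Here $\eta_x+(1-2\eta_x)h(K)$ is exactly the probability, given $x$, that the majority is wrong. Also,
\[
A_qg_x(K)\ge A_pg_x(K)-\frac2\gamma(p-q)_+=A_pg_x(K)-\Big(1-\frac{|\psi|}\gamma\Big)_+ .
\]
Taking expectations, every allocation satisfies
\begin{equation}\label{eq:key}
\err(s)\le\eps_\eta+P(|\psi|<\gamma)+G(s).
\end{equation}
(If $\psi=0$ is possible, any convention for its sign may be used.) Averaging over an equilibrium proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $Y^*$ be uniform, and let a uniformly random set of $\lceil pn\rceil$ of the $n$ factors agree with it. Take $\beta_i=1/n$, and obtain $Y$ by reversing $Y^*$ independently with probability $\eta$. This problem is in $\cP(\gamma,\eta)$.

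As $n\to\infty$, the joint law of $Y^*$ and any $N$ distinct factors tends to that of a uniform sign and $N$ independent signals of accuracy $p$. By symmetry the convergence is uniform in the choice of factors. For independent signals the majority is the Bayes rule, with error $\eps$. Every function of at most $N$ factors therefore differs from $Y^*$ with probability at least $\eps-o(1)$, and from $Y$ with probability at least $\eps_\eta-o(1)$.
\end{proof}

\subsection*{Uniqueness of the optimal scheme}
We first construct problems in which the number of agents agreeing with $Y^*$ has any desired distribution.

\begin{lemma}\label{lem:test}
Let $\gamma$ be rational, let $f$ be any scheme, and put $g=(1-\eta)f-\eta\bar f$. If a distribution $\mu$ on $\{0,\ldots,N\}$ satisfies $\mu(A_pg)\le0$ and $\mu(Dg)\le0$, then some problem in $\cP(\gamma,\eta)$ has a pure equilibrium with error $\eta+(1-2\eta)\mu(h)$.
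\end{lemma}

\begin{proof}
Choose a positive integer $M$ with $pM$ an integer, and use $N+M$ factors. Let $Y^*$ be uniform. Draw $K$ from $\mu$, and let a uniformly random set of $K$ of the first $N$ factors agree with $Y^*$. Independently, let a uniformly random set of $pM$ of the last $M$ factors agree with $Y^*$. With $\beta$ uniform on the last $M$ factors we have $Y^*\psi=\gamma$. Obtain $Y$ by reversing $Y^*$ independently with probability $\eta$.

The allocation $s_a=a$ has the stated error. By equation \ref{eq:payoff} and symmetry, moving to one of the last $M$ factors gains $\mu(A_pg)/N$. Moving to the factor of another agent $a'$ gains
\[
\E\big[(\chi_{a'}-\chi_a)\,g(K_a+1)\big]=\sum_k\mu(k)\frac{k(N-k)}{N(N-1)}\big(g(k+1)-g(k)\big)=\frac{\mu(Dg)}{N(N-1)} .
\]
Neither move is profitable.
\end{proof}

The second constraint, which arises because agents can copy each other, leads to the P\'olya urn distributions
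\[
\pi_r(k)=\binom Nk\frac{\prod_{i=0}^{k-1}(p+ri)\prod_{i=0}^{N-k-1}(1-p+ri)}{\prod_{i=0}^{N-1}(1+ri)},\qquad r\ge0 .
\]
For $r>0$, this is the law of a binomial variable with parameters $N$ and $Q$, where $Q$ has the beta distribution with parameters $p/r$ and $(1-p)/r$.

\begin{lemma}\label{lem:dual}
In the setting of Lemma \ref{lem:test}, let $0<\delta<1$ and suppose every pure equilibrium of every problem in $\cP(\gamma,\eta)$ has error at most $\eta+(1-2\eta)\delta$. Then there are $\sigma>0$ and $r\ge0$ such that $\pi_r(h)\le\delta$ and
\begin{equation}\label{eq:dual}
h(k)-\delta\le\alpha(k)g(k+1)-\omega(k)g(k)\qquad(0\le k\le N),
\end{equation}
where $\alpha(k)=\sigma(N-k)(p+rk)$ and $\omega(k)=\sigma k\big(1-p+r(N-k)\big)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:test}, every non-negative vector $\mu$ with $\mu(A_pg)\le0$ and $\mu(Dg)\le0$ has $\mu(h-\delta)\le0$. Farkas' lemma gives $\sigma,\sigma'\ge0$ with $h-\delta\le\sigma A_pg+\sigma'Dg$. At $k=0$ the left side is positive and $Dg(0)=0$, so $\sigma>0$. Taking $r=\sigma'/\sigma$ gives equation \ref{eq:dual}. Finally, $\pi_r(k)\alpha(k)=\pi_r(k+1)\omega(k+1)$ and $\omega(0)=\alpha(N)=0$. The right side of equation \ref{eq:dual} thus has mean zero under $\pi_r$, so $\pi_r(h)\le\delta$.
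\end{proof}

\begin{lemma}\label{lem:polya}
If $r>0$, then $\pi_r(h)>\eps$.
\end{lemma}

\begin{proof}
Let $Z$ be the median of $N$ independent uniform variables on $[0,1]$, independent of $Q$. Then $\eps=P(Z>p)$ and $\pi_r(h)=P(Z>Q)$. The density of $Z$ is proportional to $(z(1-z))^m$. It is therefore a mixture of the laws of variables $Z_w$ uniform on $[\frac12-w,\frac12+w]$, with $0<w<\frac12$. It suffices to show that $P(Z_w>Q)>P(Z_w>p)$ for each such $w$.

If $p\ge\frac12+w$, the right side is zero and the left side is positive. Otherwise, we use
\[
2w\,P(Z_w>t)=(\tfrac12+w-t)+(t-\tfrac12-w)_+-(\tfrac12-w-t)_+
\]
and $\E Q=p$ to obtain
\[
2w\big(P(Z_w>Q)-P(Z_w>p)\big)=\E(Q-\tfrac12-w)_+-\E(\tfrac12-w-Q)_+ .
\]
This is positive, because $p>1/2$ makes the density of $Q$ greater at $\frac12+t$ than at $\frac12-t$ for all $0<t<\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
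Suppose that under $f$ no pure equilibrium of any problem in $\cP(\gamma,\eta)$ has error above $\eps_\eta$. Apply Lemma \ref{lem:dual} with $\delta=\eps$. Lemma \ref{lem:polya} forces $r=0$, so $h-\eps\le\sigma A_pg$. Both sides have mean zero under $\pi_0$, by equation \ref{eq:tele}, and $\pi_0$ has full support. Equality therefore holds for every $k$, and Lemma \ref{lem:stein} gives $\sigma g=f_0$. Hence $(1-2\eta)f=(1-\eta)g+\eta\bar g=f_\eta/\sigma$.
\end{proof}

\subsection*{The three earlier reward schemes}

\begin{proof}[Proof of Proposition \ref{prop:old}]
Binary, market and minority rewards are non-negative, so equation \ref{eq:G} gives $\E[A_pf(K)]\le0$ at every equilibrium. They are also non-increasing, so $Df\le0$.

For binary rewards $A_pf(k)=Np-k$. For market rewards $A_pf(k)=p(N-k)/(k+1)-(1-p)\mathbf 1\{k\ge1\}$. Both expressions decrease with $k$, are positive at $m$ and are negative at $N$. Hence $\err\cdot A_pf(m)+(1-\err)A_pf(N)\le0$, that is,
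\[
\err\le\frac{-A_pf(N)}{A_pf(m)-A_pf(N)} .
\]
These are the tabulated values. Lemma \ref{lem:test} attains them, using the distribution on $\{m,N\}$ with $\mu(A_pf)=0$. For minority rewards $A_pf(m)=-(1-p)m<0$, so Lemma \ref{lem:test} applies to the point mass at $m$. The last row follows from Theorem \ref{thm:main}(a,b), the existence of pure equilibria (Theorem \ref{thm:dyn}(a)) and Hoeffding's inequality.
\end{proof}

Moving the threshold by one vote does not repair minority rewards. For $f(k)=\mathbf 1\{k\le m+1\}$, the same construction on $\{m,m+1\}$ gives an equilibrium with error $(1-p)(m+1)/(pm+1)\ge1-p$.

\subsection*{Evolutionary dynamics}

\begin{proof}[Proof of Theorem \ref{thm:dyn}]
Following Rosenthal \cite{rosenthal}, let $F(k)=\sum_{l=1}^kf_\eta(l)$, and let $\Phi(s)$ be the expectation of $F$ at the number of agents who are right. The difference between $\Phi(s)$ and the expected reward of agent $a$ does not depend on $s_a$. Every profitable change thus increases $\Phi$. There are finitely many allocations, so part (a) follows from Theorem \ref{thm:main}(a).

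For part (b), all $\rho_i(t)$ remain positive at finite times. Let $L(t)=\sum_i\beta_i\log(\beta_i/\rho_i(t))\ge0$. For an allocation $s$ drawn independently from $\rho(t)$, equations \ref{eq:rep} and \ref{eq:key} give
\[
-N\dot L=N\sum_i(\beta_i-\rho_i)R_i=\E\,G(s)\ge\err(\rho(t))-\eps_\eta .
\]
Integration proves the bound on the time average.

To prove convergence, consider the polynomial $U(\rho)=N^{-1}\sum_s\Phi(s)\prod_a\rho_{s_a}$. On the simplex, $\partial_iU-R_i$ does not depend on $i$. In the coordinates $y_i=\sqrt{\rho_i}$, equation \ref{eq:rep} is therefore the gradient flow of $\frac14U(y_1^2,\ldots,y_n^2)$ on the unit sphere. By \L ojasiewicz's theorem \cite{loj}, every gradient trajectory of a real-analytic function on a compact real-analytic Riemannian manifold converges. The error is continuous in $\rho$, so its limit equals the limit of its time average, which is at most $\eps_\eta$.
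\end{proof}

\subsection*{Other voting rules}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Since $H$ is multilinear and non-decreasing, $r_a$ is non-negative and does not depend on $c_a$. By deviating to the assumed mixed strategy, agent $a$ can therefore earn at least $p_a\E r_a$. At equilibrium this implies $\E[(c_a-p_a)r_a]\ge0$. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_a(c_a-p_a)r_a=H(c)-H(\mathbf p).
\end{equation}
Taking expectations proves the theorem.
\end{proof}

For simple majority with all $p_a=p$, symmetry gives $r_a=f(1+\sum_{a'\ne a}c_{a'})$ for some $f$. Equation \ref{eq:chain} then reads $A_pf=h-\eps$, so $f=f_0$ by Lemma \ref{lem:stein}.

\clearpage

\section*{Supplementary Information}
\section*{Mathematical analysis of rewards for an unknown margin}

This section proves Theorem \ref{thm:four}. Throughout, $\eta=0$, so that $g_x=g=f$. We write $u_k=(2k-N)/N$.

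\subsection*{A single scheme for all margins}
Since $f^\circ\ge0$, equation \ref{eq:G} gives $\E[A_pf^\circ(K)]\le0$ at every equilibrium. For $k\le m$,
\[
A_pf^\circ(k)=Np-k\ge N\gamma/2 .
\]
For $k>m$ we have $f^\circ(k+1)=f^\circ(k)(N-k)/k$, and hence
\begin{align*}
-A_pf^\circ(k)&=\frac{f^\circ(k)}k\big((1-p)k^2-p(N-k)^2\big)\\
&=\frac{N^2f^\circ(k)}{8k}\big(4u_k-2\gamma(1+u_k^2)\big)\le Nf^\circ(k)\,(u_k-\gamma/2)_+ .
\end{align*}
Write $k=m+1+d$, so that $Nu_k=2d+1$. Using $(1-v)/(1+v)\le e^{-2v}$ for $0\le v\le1$,
\[
f^\circ(k)=\prod_{i=1}^d\frac{N-(2i-1)}{N+(2i-1)}\le e^{-2d^2/N}\le e^{1-Nu_k^2/2}.
\]
If $u_k=\gamma/2+t$ with $t>0$, it follows that
\[
-A_pf^\circ(k)\le e^{-N\gamma^2/8}\,Nt\,e^{1-N\gamma t/2}\le\frac2\gamma\,e^{-N\gamma^2/8}.
\]
If $u_k\le\gamma/2$, the left side is at most zero. Therefore
\[
0\ge\E[A_pf^\circ(K)]\ge\frac{N\gamma}2\,\err-\frac2\gamma\,e^{-N\gamma^2/8},
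\]
which proves Theorem \ref{thm:four}(a). \qed

\subsection*{The constant $1/8$ cannot be improved}
A good guarantee at margin $\gamma$ forces the reward to be very small by the time $u_k$ reaches $\gamma$, and also limits how quickly the reward can fall. We show that these requirements conflict along a geometric sequence of margins.

\medskip\noindent\textbf{Choice of margins}.
Fix $\theta'$ with $1/8<\theta'<\theta$. Choose a rational $\lambda>1$ so close to one that
\[
\kappa=\theta'(\lambda+1)-\lambda^2/4>0,
\]
and an integer $J>\lambda^2/((\lambda-1)\kappa)$. Let $\Gamma$ consist of $\gamma_j=\lambda^j\gamma_0$ for $0\le j\le J$. Here $\gamma_0>0$ is rational and small enough that $\gamma_J<\min(\bar\gamma,1/2)$ and $\theta(1-\gamma_J^2)\ge\theta'$.

Suppose Theorem \ref{thm:four}(b) fails for this $\Gamma$. Then for infinitely many odd $N$ there is a scheme $f$ such that, for every $j$, all pure equilibria of problems in $\cP(\gamma_j,0)$ have error at most $\delta_j=e^{-\theta N\gamma_j^2}$. In what follows $N$ is a sufficiently large member of this sequence.

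\medskip\noindent\textbf{Constraints from one margin}.
Fix $j$, omit it from the notation, and apply Lemma \ref{lem:dual}. Note that $1/2<p<3/4$. If $r\ge1$, then
\[
\delta\ge\pi_r(0)\ge(1-p)\prod_{i=1}^{N-1}\frac{ri}{1+ri}\ge\frac1{4N},
\]
which is false for large $N$. Hence $r<1$, and $\alpha(k)\le\sigma(N-k)(k+1)\le\sigma N^2$.

Induction on $k=0,\ldots,m$ in equation \ref{eq:dual} gives $\alpha(k)f(k+1)\ge1-\delta\ge1/2$. In particular $f(m+1)>0$. We rescale $f$ so that $f(m+1)=1$, adjusting $\sigma$ accordingly; this normalisation is the same for every $j$. Then $\sigma\ge1/(2N^2)$, so
\[
\alpha(k)\ge\frac1{4N^2}\quad(k<N),\qquad\omega(k)\ge\frac1{8N^2}\quad(k\ge1).
\]

For $k\ge Np$ we have $h(k)=0$ and $\omega(k)-\alpha(k)=\sigma(k-Np)\ge0$. Equation \ref{eq:dual} gives $f(k)\le8N^2\delta+f(k+1)_+$. Working down from $k=N$,
\begin{equation}\label{eq:small}
f(\lceil Np\rceil)\le8N^3\delta .
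\end{equation}

For $m<k<Np$, adding the same non-negative amount to the numerator and denominator of a ratio below one cannot decrease it. Therefore
\[
\frac{\omega(k)}{\alpha(k)}\ge\frac{(1-p)k}{p(N-k)}=\frac{(1-\gamma)(1+u_k)}{(1+\gamma)(1-u_k)}
\ge\max\Big\{\frac13,\ \exp\Big(-\frac{2(\gamma-u_k)}{1-\gamma^2}\Big)\Big\}.
\]
The last step uses $0<u_k<\gamma<1/2$ and the derivative $2/(1-u^2)$ of $\log\frac{1+u}{1-u}$. Equation \ref{eq:dual} also gives $f(k+1)\ge f(k)\omega(k)/\alpha(k)-4N^2\delta$. Thus, whenever $m<k<Np$ and $f(k)\ge N^5\delta$,
\begin{equation}\label{eq:slow}
\frac{f(k+1)}{f(k)}\ge\Big(1-\frac{12}{N^3}\Big)\max\Big\{\frac13,\ \exp\Big(-\frac{2(\gamma-u_k)}{1-\gamma^2}\Big)\Big\}\ge\frac14 .
\end{equation}

\medskip\noindent\textbf{Comparison of successive margins}.
Let $p_j=(1+\gamma_j)/2$ and $\ell_j=N^5\delta_j$. For large $N$ we have $\ell_j<1$ and $\ell_{j+1}<\ell_j/4$. Let $k_j$ be the least $k>m$ with $f(k)<\ell_j$. By equation \ref{eq:small} it exists, and $m+2\le k_j\le\lceil Np_j\rceil$. Hence $v_j=u_{k_j}$ lies in $(0,\gamma_j+2/N)$.

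Equation \ref{eq:slow} for the margin $\gamma_j$ applies to every $k$ with $m<k<k_j$. In particular $f(k_j)\ge\ell_j/4>\ell_{j+1}$, so $k_j<k_{j+1}$. Now multiply equation \ref{eq:slow}, for the margin $\gamma_{j+1}$, over $k_j\le k<k_{j+1}$. There are $N(v_{j+1}-v_j)/2$ terms, each has $u_k\ge v_j$, and $(1-12/N^3)^N\ge1/2$. We obtain
\[
\ell_{j+1}>f(k_{j+1})\ge\frac{\ell_j}8\exp\Big(-\frac{N(v_{j+1}-v_j)(\gamma_{j+1}-v_j)}{1-\gamma_J^2}\Big).
\]
Taking logarithms,
\[
\theta'(\gamma_{j+1}^2-\gamma_j^2)\le(v_{j+1}-v_j)(\gamma_{j+1}-v_j)+\frac{\log8}N .
\]
Pass to a subsequence of $N$ along which every $v_j/\gamma_j$ converges, to $y_j\in[0,1]$ say. Then
\[
\theta'(\lambda^2-1)\le(\lambda y_{j+1}-y_j)(\lambda-y_j)\qquad(0\le j<J).
\]
Rearranging, and using $y_j(\lambda-y_j)\le\lambda^2/4$,
\[
y_{j+1}-y_j\ge\frac{\lambda-1}\lambda\cdot\frac{\theta'(\lambda+1)-y_j(\lambda-y_j)}{\lambda-y_j}\ge\frac{(\lambda-1)\kappa}{\lambda^2}.
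\]
Summing over $j$ gives $y_J-y_0>1$, which is impossible. This proves Theorem \ref{thm:four}(b). \qed

\end{document}
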